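# Minimax bias in regression with asymmetric errors and many covariates

Claude

*Autonomous unpublished manuscript*

**Running title.** Bias with many covariates.

**Key words.** Minimax bias, asymmetric errors, truncated mean, replacement contamination, gross-error model, deconvolution.

**AMS classification.** Primary 62F35; secondary 62J05, 62C20.

## Abstract

When regression errors are asymmetric and their model is only approximate, the intercept, the scale and the truncated mean are functionals of an unknown error distribution. We study their minimax bias when a fraction $\varepsilon$ of the responses may be replaced after the sample has been drawn. We assume that the $p$ covariates are standard normal, that $p/n\to\kappa\in(0,1)$, and that the error distribution lies in a small total variation neighborhood of a log-concave model with finite Fisher information. The answer depends on $\tau_0$, the limiting error of the best convex M-estimate of the slopes. First, the bias of the mean of a bounded nonconstant score $g$ vanishes with exponent $\min(1,t_g^2/\tau_0^2)$ in $\varepsilon$, where $t_g$ is the supremum of those $t$ for which $g$ is a bounded function convolved with $N(0,t^2)$. This exponent is zero for the Huber, biweight and hard rejection scores. Second, if the error cdf has $s\ge2$ bounded derivatives, the minimax bias of the median, the interquartile range and the truncated mean is an explicit constant times $(\tau_0^2/\ln(1/\varepsilon))^{s/2}$. In both results $n\to\infty$, then $\varepsilon\to0$, and then the neighborhood shrinks. If the responses are instead contaminated independently, as in the gross-error model, the same three parameters can be estimated with bias $O(\varepsilon)$.

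## 1 Introduction

Costs and durations usually have skewed distributions, and their records contain outliers. When regression errors are symmetric, every reasonable intercept is the center of symmetry. When they are not, one has to say which feature of the error distribution is wanted. Marazzi and Yohai (2004) fit an asymmetric location-scale model, reject observations by comparing the residuals with that model, and interpret the fitted mean as the mean of the population without its extreme part. If the model is only approximate, this target is a functional of an unknown distribution, as are the median and the usual robust scales.

Classical theory says that such a functional is safe when its influence function is bounded: a fraction $\varepsilon$ of outliers then causes a bias of order $\varepsilon$ (Hampel et al., 1986). The outliers may arise independently, as in the gross-error model of Huber (1964), or by replacement of part of the observed sample (Donoho and Huber, 1983). The two descriptions are commonly treated as interchangeable. Minimax results for growing dimension support this picture, since they give errors of order $\sqrt{p/n}+\varepsilon$, in which the dimension and the outliers contribute separate terms (Gao, 2020).

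In this paper we show that the picture fails, for all estimators, when the errors may be asymmetric and $p$ is proportional to $n$. Suppose that the covariates are standard normal and that the error cdf is close to a smooth log-concave model $F_0$, with an $s$-th derivative within $L$ of that of $F_0$. Under replacement of responses, the local minimax bias of the median, the interquartile range or the truncated mean is asymptotic to

$$K_s\,L\,J\left(\frac{\tau_0^2}{2\ln(1/\varepsilon)}\right)^{s/2}.$$

Here $K_s$ is Favard's constant and $J$ is the sum of the absolute jumps of the influence function. Under independent contamination of the responses the bias is $O(\varepsilon)$. Thus a small bias $b$ is compatible with a fraction of order $b$ of independent outliers, but only with a fraction of about $\exp(-cb^{-2/s})$ of replaced responses. We also find the condition that takes the place of bounded influence for linear functionals.

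The reason is that the uncertainty about the slopes blurs each error with normal noise of standard deviation $\tau_0$. We prove that one error distribution can be turned into another by changing a fraction of the responses given by the distance between the two *blurred* distributions. Conversely, any slightly more blurred distribution can be estimated with bias $O(\varepsilon\ln(1/\varepsilon))$.

The number $\tau_0$ was identified by Bean et al. (2013) as the smallest error of a convex M-estimate. Distortions of residuals and intercepts in high dimension were studied by Huber (1973), Mammen (1996) and Bai et al. (2021), and El Karoui and Purdom (2018) proposed to deconvolve predicted residuals. These works analyze particular procedures, without replacement outliers. Sharp constants for ordinary deconvolution were obtained by Butucea and Tsybakov (2008). Diakonikolas et al. (2026) study the slopes under independent, covariate-dependent contamination of the responses. Canonne et al. (2023) separate the two kinds of contamination by a polynomial factor in the sample size needed to test a mean, and Blanc and Valiant (2025) show that a polynomial increase of the sample size removes such differences on finite domains. We know of no earlier regression problem in which the two minimax biases have different orders of the kind found here.

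Section 2 describes the models, Section 3 constructs the estimators, and Section 4 states the results. Section 5 applies them to Gaussian and Log-Weibull errors. All proofs are in the Appendix.

## 2 Models and notations

The uncontaminated observations satisfy

$$y_i=\mathbf x_i^T\boldsymbol\theta+e_i,\qquad i=1,\dots,n, \tag{1}$$

where the $\mathbf x_i\sim N(0,I_p)$ and the $e_i\sim F$ are all independent, and $\boldsymbol\theta\in R^p$ is unknown. Intercept and scale are included in $F$. We assume that $p/n\to\kappa\in(0,1)$ and write $X$ for the design matrix.

Let $\phi_t$ be the density of $N(0,t^2)$ and let $F^t=F*N(0,t^2)$. We write $I(F)$ for the Fisher information for location and $\mathrm{TV}(F,G)=\sup_A|F(A)-G(A)|$. Define

$$\tau(F)=\inf\{t>0:\ t^2I(F^t)\ge\kappa\}.$$

Throughout, the model $F_0$ has a log-concave density $f_0$ with $I(F_0)<\infty$, and $\tau_0=\tau(F_0)\in(0,\infty)$. Let $\mathcal V_\delta$ be the set of distributions $F$ that have a density and satisfy $\mathrm{TV}(F,F_0)\le\delta$.

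Let $T$ be a functional on a class $\mathcal F$. A vector $\mathbf y^*$ is an *$\varepsilon$-replacement* of $\mathbf y$ if the two differ in at most $\varepsilon n$ coordinates. The *minimax bias* $B(\varepsilon)$ is the infimum of the numbers $b$ for which some sequence of estimators $T_n$ satisfies

$$\sup_{\boldsymbol\theta,\,F\in\mathcal F}P\Big(\sup_{\mathbf y^*}|T_n(X,\mathbf y^*)-T(F)|>b\Big)\to0 .$$

The inner supremum is over all $\varepsilon$-replacements. The estimators may depend on $\varepsilon$, $\kappa$ and $\mathcal F$.

We define $B_{\rm ind}(\varepsilon)$ in the same way for *independent contamination*. Here the observations are i.i.d. from any distribution $H$ whose $\mathbf x$-marginal is $N(0,I_p)$ and which is within $\varepsilon$ of (1) in total variation, and the convergence must be uniform in $H$. This includes gross errors in the response whose distribution depends on $\mathbf x$, $\boldsymbol\theta$, $F$ and $n$.

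For the smooth case we fix an integer $s\ge2$ and $L>0$, assume that $F_0$ has bounded derivatives up to order $s$, and put

$$\mathcal S_\delta=\{F\in\mathcal V_\delta:\ \|(F-F_0)^{(s)}\|_\infty\le L\},$$

with the last derivative taken in the weak sense. By the Landau–Kolmogorov inequality, the densities in $\mathcal S_\delta$ have uniformly bounded derivatives and tend uniformly to $f_0$ as $\delta\to0$. On this class we consider functionals of the following kind.

**Condition (T).** There are distinct points $z_1,\dots,z_m$, nonzero numbers $a_1,\dots,a_m$ ($m\ge1$), an integrable function $a_0$, and maps $z_j(F)=z_j+O(\|F-F_0\|_\infty)$ such that, for small $\delta$, $F_1,F_2\in\mathcal S_\delta$ and $\Delta=F_1-F_2$,

$$\Big|T(F_1)-T(F_2)-\sum_{j=1}^m a_j\Delta(z_j(F_2))-\int a_0\Delta\Big|\le\eta(\delta)\|\Delta\|_\infty ,$$

where $\eta(\delta)\to0$ as $\delta\to0$. We put $J=\sum_{j=1}^m|a_j|$.

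By the mean value theorem, a *quantile* satisfies (T) with $J=1/f_0(z_1)$, where $z_1$ is that quantile of $F_0$. The *interquartile range* has two such terms. The *truncated mean* on the original scale of a logged response,

$$\mu(F)=\frac{1}{F(z_2)-F(z_1)}\int_{z_1}^{z_2}e^z\,dF(z),\qquad F_0(z_2)>F_0(z_1),$$

satisfies (T) with $J=(e^{z_2}-e^{z_1})/(F_0(z_2)-F_0(z_1))$, by integration by parts.

## 3 Definition of the estimators

**3.1 The initial estimate.** Fix $\tau_0<t_0<t_1<t$. Lemma 3 provides a number $\kappa'\in(\kappa,1)$ and a smooth loss $\rho$, with $\rho'$ bounded and $\rho''>0$, having the following property. If the errors have distribution $F_0$ and the ratio of $p$ to the sample size tends to $\kappa'$, the Euclidean error of the M-estimate tends to $t_0$. We split the indices into sets $I_1,I_2,I_3$ of sizes $n-2N$, $N$, $N$, where $N=\lfloor(1-\kappa/\kappa')n/2\rfloor$.

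**3.2 The blurred error distribution.** Let $h=\tanh$. The following steps are applied to the observed, possibly contaminated, data.

*Step 1.* Let $\hat{\boldsymbol\theta}$ minimize $\sum_{i\in I_1}\rho(y_i-\mathbf x_i^T\boldsymbol\theta)$. Put $r_i=y_i-\mathbf x_i^T\hat{\boldsymbol\theta}$ for $i\in I_2\cup I_3$.

*Step 2.* Compute

$$\mathbf b=\frac1N\sum_{i\in I_2}h(r_i)\mathbf x_i,\qquad \hat A=\frac1N\sum_{i\in I_3}h(r_i)\,\mathbf x_i^T\mathbf b,\qquad \hat D=\frac1N\sum_{i\in I_3}h'(r_i).$$

Let $\hat v$ be the point of $[0,t_1^2]$ nearest to $\hat A/\hat D^2$.

*Step 3.* Estimate $F^t$ by the average $\hat G$ of the normal distributions with means $r_i$, $i\in I_3$, and variance $t^2-\hat v$.

Step 2 is a moment estimate of $\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|^2$, in the spirit of Dicker (2014). Step 3 brings the total blur up to the known value $t$. None of these steps uses $\varepsilon$.

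**3.3 Functionals.** For $T$ satisfying (T), we add one step, with the constant $C$ of Theorem 2.

*Step 4.* Take the midpoint of the range of $T(F)$ over those $F\in\mathcal S_\delta$ with $\|F^t-\hat G\|_\infty\le C\varepsilon\ln(1/\varepsilon)$. If there is no such $F$, take $T(F_0)$.

## 4 Robustness properties

**4.1 The cost of changing the error distribution.** If $\boldsymbol\theta$ were known, turning errors from $F_1$ into errors from $F_2$ would require changing a fraction $\mathrm{TV}(F_1,F_2)$ of the responses. With many unknown slopes it can require far fewer.

**Theorem 1.** *Let $F_1,F_2$ be any distributions with densities, let $0<t<\min(\tau(F_1),\tau(F_2))$, and let $d>\mathrm{TV}(F_1^t,F_2^t)$. There are $R<\infty$ and, for all large $n$, a joint distribution of $(X,\mathbf y^{(1)},\mathbf y^{(2)})$ such that:*

*(i) for $a=1,2$, the pair $(X,\mathbf y^{(a)})$ follows (1) with errors $F_a$ and slopes drawn from $N(0,R^2I_p/p)$;*

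*(ii) the expected number of coordinates in which $\mathbf y^{(1)}$ and $\mathbf y^{(2)}$ differ is at most $dn$.*

*Consequently, for any functional $T$ on any class containing $F_1$ and $F_2$,*

$$B(\varepsilon)\ge\tfrac12|T(F_1)-T(F_2)|\qquad\text{whenever }2\varepsilon>\mathrm{TV}(F_1^t,F_2^t). \tag{2}$$

*Remark 1.* The altered sample is an exact sample from another error distribution. A rejection rule therefore cannot treat it differently from clean data of that kind.

The next theorem shows that the amount of blur in Theorem 1 is sharp at log-concave models.

**Theorem 2.** *For every $t>\tau_0$ there are $\delta,\varepsilon_0,C>0$ such that, for $0<\varepsilon\le\varepsilon_0$,*

$$P\Big(\sup_{\mathbf y^*}\Big|\int g\,d\hat G-\int g\,dF^t\Big|>C\varepsilon\ln(1/\varepsilon)\Big)\to0$$

*uniformly in $\boldsymbol\theta$, $F\in\mathcal V_\delta$ and measurable $g$ with $|g|\le1$. The same bound holds for $\sup_{\mathbf y^*}\|\hat G-F^t\|_\infty$.*

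*Remark 2.* If $F\in\mathcal V_\delta$ is symmetric, $F^t$ has the same center, and its density there is bounded below. The median of $\hat G$ then estimates the intercept with bias $O(\varepsilon\ln(1/\varepsilon))$. The much larger bias of the median in Theorem 4 is thus due to asymmetry.

**4.2 Bounded influence.** For a bounded measurable $g$, let $t_g$ be the supremum of the $t>0$ such that $g=g_0*\phi_t$ almost everywhere for some bounded $g_0$. Put $t_g=0$ if there is no such $t$.

**Theorem 3.** *Let $T(F)=\int g\,dF$ on $\mathcal V_\delta$, where $g$ is bounded and not almost everywhere constant. Let $\alpha_\delta$ be the supremum of the $\alpha\ge0$ such that $B(\varepsilon)=O(\varepsilon^\alpha)$ as $\varepsilon\to0$. Then $\alpha_\delta\le\min(1,t_g^2/\tau_0^2)$ for every $\delta>0$, and*

$$\lim_{\delta\to0}\alpha_\delta=\min(1,\ t_g^2/\tau_0^2).$$

In particular, the bias is bounded by a positive power of $\varepsilon$ only if $g$ agrees almost everywhere with an entire function.

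**4.3 Median, scale and truncated mean.** Favard's constants are

$$K_s=\frac4\pi\sum_{j\ge0}\frac{(-1)^{j(s+1)}}{(2j+1)^{s+1}} .$$

**Theorem 4.** *Let $T$ satisfy (T), let $B(\varepsilon)$ refer to the class $\mathcal S_\delta$, and put*

$$\beta(\varepsilon)=K_sLJ\left(\frac{\tau_0^2}{2\ln(1/\varepsilon)}\right)^{s/2}.$$

*Then $\liminf_{\varepsilon\to0}B(\varepsilon)/\beta(\varepsilon)\ge1$ for every small $\delta>0$, and*

$$\lim_{\delta\to0}\ \limsup_{\varepsilon\to0}\ B(\varepsilon)/\beta(\varepsilon)=1 .$$

*The upper bound is approached by Steps 1–4 as $t\downarrow\tau_0$.*

*Remark 3.* The lower bounds remain valid if the covariance of $\mathbf x$ is unknown, or if covariates may also be replaced. When whole observations are replaced and the covariance is known, the upper bound of Theorem 4 holds with $2^{s/2}\beta(\varepsilon)$ in place of $\beta(\varepsilon)$, as shown in the Appendix. We do not determine the exact constant in that case.

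**4.4 Independent contamination.**

**Theorem 5.** *Let $T$ satisfy (T). For small $\delta$, on the class $\mathcal S_\delta$, we have $B_{\rm ind}(\varepsilon)=O(\varepsilon)$ as $\varepsilon\to0$.*

*Remark 4.* Independent outliers are blurred by the sampling noise of a slope estimate just as good observations are, so deconvolution does not amplify them. Replacement outliers can be positioned with knowledge of that noise.

*Remark 5.* Theorems 3 and 4 concern neighborhoods of the model, however small. They do not apply when $F$ is known to belong exactly to a location-scale family.

## 5 Examples

For the standard Gaussian model, $I(F_0^t)=1/(1+t^2)$, so $\tau_0^2=\kappa/(1-\kappa)$. The Huber and biweight scores, the biweight loss that defines the usual S-scale, and the hard rejection weight are not analytic. Their exponent in Theorem 3 is therefore zero for every $\kappa>0$. The score $g(z)=2\Phi(z/c)-1$, with $\Phi$ the normal cdf, is the sign function convolved with $\phi_c$. It has $t_g=c$ and exponent

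$$\min\big(1,\ c^2(1-\kappa)/\kappa\big).$$

Thus lowering the tuning constant below $\tau_0$, which in fixed dimension moves the score toward that of the median, makes its mean harder to estimate robustly.

For the standard Log-Weibull model, $f_0(z)=\exp(z-e^z)$, the information is $1$ and the variance is $\pi^2/6$. The Stam and Cramér–Rao inequalities give

$$\frac{\kappa}{1-\kappa}\le\tau_0^2\le\frac{\pi^2}{6}\,\frac{\kappa}{1-\kappa}.$$

For $s=2$ we have $K_2=\pi^2/8$, and so

$$\beta(\varepsilon)=\frac{\pi^2LJ\tau_0^2}{16\ln(1/\varepsilon)} .$$

The median has $J=2/\ln2$. The truncated mean with the cut-off values $-4.5277$ and $1.8554$ of Marazzi and Yohai (2004), held fixed, has $J\approx6.46$. For either parameter, halving $\beta(\varepsilon)$ requires squaring the fraction of outliers.

## Appendix

The letters $c$ and $C$ denote positive constants that do not depend on $n$ or $\varepsilon$.

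**Lemma 1.** *(a) Let $I(F)<\infty$ and let $G$ have a density. The maps $\nu\mapsto I(F*\nu)$ and $\nu\mapsto\mathrm{TV}(F*\nu,G*\nu)$ are bounded, translation invariant and weakly continuous on probability distributions.*

*(b) If $t<\tau_0$, there is $\delta>0$ such that $\tau(F)>t$ for all $F\in\mathcal V_\delta$.*

*Proof.* (a) For $g\in L^1$, the map $\nu\mapsto g*\nu$ is continuous from the weak topology to $L^1$. This settles the second map. Let $\psi=-f'/f$ and put

$$Q(\chi,\nu)=\int\frac{((\chi f)*\nu)^2}{f*\nu}.$$

This is the second moment of $E[\chi(e)\mid e+z]$, where $e\sim F$ and $z\sim\nu$ are independent. Hence $I(F*\nu)=Q(\psi,\nu)\le I(F)$ and

$$|Q(\psi,\nu)^{1/2}-Q(\chi,\nu)^{1/2}|\le\|\psi-\chi\|_{L^2(F)}.$$

It suffices to treat $|\chi|\le M$. Then $Q(\chi,\cdot)$ is continuous, because $(a,b)\mapsto a^2/b$ is Lipschitz on the cone $|a|\le Mb$.

(b) With $Z$ standard normal, $r^2I(F^r)$ is the second moment of $E[Z\mid e+rZ]$. Clip the conditioned variable $Z$ at $\pm M$. By the same Lipschitz bound, the resulting second moments for $F$ and $F_0$ differ by at most $6M^2\delta$, for every $r$. Thus $r^2I(F^r)\to r^2I(F_0^r)$ uniformly in $r$ as $\delta\to0$. The limit is bounded away from $\kappa$ on $(0,t']$ for $t<t'<\tau_0$. ∎

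The next lemma is a one-sided version of the formula for the Bayes error in Barbier et al. (2019). We prove it directly, since our errors are not identically distributed. The use of a small amount of side information goes back to Montanari (2008), and the normality of projections to Diaconis and Freedman (1984).

**Lemma 2.** *Let $F_1,F_2$ have finite Fisher information and let $0<t<\min_a\tau(F_a)$. There is $R$ with the following property. Let $\boldsymbol\theta\sim N(0,R^2I_p/p)$. Let $\mathcal D$ be generated by $n-1$ observations from (1), whose independent errors follow $F_1$ or $F_2$ according to any nonrandom pattern. Let $\mathbf x\sim N(0,I_p)$ be independent of all other variables.*

*Then there are a $\sigma$-field $\mathcal A\supset\mathcal D$ and a variable $v$, with $P(v>t^2)\to1$, such that the conditional distribution $\nu$ of $\mathbf x^T\boldsymbol\theta$ given $(\mathcal A,\mathbf x)$ satisfies*

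$$\Lambda(\nu)-\Lambda(N(0,v))\to0\quad\text{in probability} \tag{3}$$

*for every bounded, translation invariant, weakly continuous $\Lambda$.*

*Proof.* Put $\bar I(v)=\max_aI(F_a*N(0,v))$, a bounded continuous function. Choose $R$ so large that

$$v\,\big(R^{-2}+\bar I(v)/\kappa\big)<1\qquad\text{for }0\le v\le t^2. \tag{4}$$

For a $\sigma$-field $\mathcal G$, let $\mathbf m_{\mathcal G}$ and $C_{\mathcal G}$ be the conditional mean and covariance of $\boldsymbol\theta$, and let $v_{\mathcal G}=\operatorname{tr}C_{\mathcal G}$.

*(a) Side information.* Let $\mathcal A_k$ be generated by $\mathcal D$, by $k$ further observations of each of the two error types, by $\theta_1,\dots,\theta_k$, and by $\boldsymbol\theta+\boldsymbol\xi_1,\dots,\boldsymbol\theta+\boldsymbol\xi_k$. The $\boldsymbol\xi_a$ are independent $N(0,I_p)$. The martingale $\mathbf m_{\mathcal A_k}$ has second moment at most $R^2$. We can therefore choose $1\le k\le\sqrt n$ such that

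$$E\|\mathbf m_{\mathcal A_{k+1}}-\mathbf m_{\mathcal A_{k-1}}\|^2\to0. \tag{5}$$

Put $\mathcal A=\mathcal A_k$, $v=v_{\mathcal A}$ and $j=k+1$. Let $\mathcal B$ be generated by $\mathcal A$ and $\theta_j$, and let $\mathcal B_l$ be obtained from $\mathcal B$ by omitting observation $l$.

Let $\mathcal G$ be $\mathcal A$, $\mathcal B$, or $\mathcal B_l$ with $l$ the last added observation of either type. Then $\mathcal G\supset\mathcal A_{k-1}$, and $\mathcal G$ together with $\boldsymbol\theta+\boldsymbol\xi_{k+1}$ is contained in $\mathcal A_{k+1}$. By linear prediction, observing this last vector lowers the mean squared error by at least $E\operatorname{tr}[C_{\mathcal G}^2(C_{\mathcal G}+I_p)^{-1}]$. Thus (5) shows that the operator norm $\|C_{\mathcal G}\|$ tends to zero in probability. It also shows that the various $\mathbf m_{\mathcal G}$ agree up to $o_P(1)$.

*(b) Projections.* Since $\|\boldsymbol\theta\|^2\to R^2$ in $L^1$,

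$$\|\boldsymbol\theta-\mathbf m_{\mathcal G}\|^2-v_{\mathcal G}=-2\mathbf m_{\mathcal G}^T(\boldsymbol\theta-\mathbf m_{\mathcal G})+o_P(1)=o_P(1).$$

In particular, $v_{\mathcal G}=v+o_P(1)$. Let $\boldsymbol\theta'$ be a conditionally independent copy of $\boldsymbol\theta$. The inner product of $\boldsymbol\theta-\mathbf m_{\mathcal G}$ and $\boldsymbol\theta'-\mathbf m_{\mathcal G}$ has conditional second moment $\operatorname{tr}C_{\mathcal G}^2=o_P(1)$. Hence $\|\boldsymbol\theta-\boldsymbol\theta'\|^2=2v_{\mathcal G}+o_P(1)$. For each real $z$,

$$E\Big|E\big[e^{iz\mathbf x^T(\boldsymbol\theta-\mathbf m_{\mathcal G})}\mid\mathcal G,\mathbf x\big]-e^{-z^2v_{\mathcal G}/2}\Big|^2
=E\Big[e^{-z^2\|\boldsymbol\theta-\boldsymbol\theta'\|^2/2}-2e^{-z^2(v_{\mathcal G}+\|\boldsymbol\theta-\mathbf m_{\mathcal G}\|^2)/2}+e^{-z^2v_{\mathcal G}}\Big]\to0 .$$

The $L^2(\phi_1)$ distance between characteristic functions metrizes weak convergence, and $v_{\mathcal G}$ is tight. So (3) holds for each $\mathcal G$, with $v_{\mathcal G}$ in place of $v$.

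*(c) A localized van Trees inequality.* Let $f_l$ be the error density of observation $l$ and $\psi_l=-f_l'/f_l$. The logarithmic derivative with respect to $\theta_j$ of the joint density of $\boldsymbol\theta$ and the data is $-S$, where

$$S=p\theta_j/R^2-\sum_{a\le k}\xi_{aj}-\sum_lx_{lj}\psi_l(e_l).$$

Let $\chi\ge0$ be continuous with compact support, and let $\bar S=E[S\mid\mathcal B]$. Integration by parts in $\theta_j$ gives $E[\chi(v)(\theta_j-m_{\mathcal A,j})\bar S]=E\chi(v)$. The coordinates $k+1,\dots,p$ are exchangeable, so the Cauchy–Schwarz inequality yields

$$(E\chi(v))^2\le E[\chi(v)v]\ \frac{E[\chi(v)\bar S^2]}{p-k}. \tag{6}$$

The field $\mathcal B$ is generated by two independent collections. The first consists of $\theta_j$, the $\xi_{aj}$ and the $x_{lj}$. The second consists of the variables $y_l-x_{lj}\theta_j$ and the remaining coordinates of the covariates and of the side information. Both $v_{\mathcal B}$ and $\hat\psi_l=E[\psi_l(e_l)\mid\mathcal B]$ are functions of the second collection. Given that collection, $\bar S$ is centered normal with variance

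$$p/R^2+k+\sum_l\hat\psi_l^2 .$$

By Jensen's inequality the $\hat\psi_l^2$ are uniformly integrable, and hence so is $\bar S^2/n$. We may therefore replace $\chi(v)$ by $\chi(v_{\mathcal B})$ in the last factor of (6), at a cost $o(1)$.

By exchangeability, $E[\chi(v_{\mathcal B})\hat\psi_l^2]$ depends only on the type of $l$, so we may take $l$ as in (a). Let $\nu_l$ be the distribution of $\mathbf x_l^T\boldsymbol\theta$ given $(\mathcal B_l,\mathbf x_l)$. Bayes' formula shows that $\hat\psi_l$ is the location score of $f_l*\nu_l$ at $y_l$. By (b) and Lemma 1,

$$E[\chi(v_{\mathcal B})\hat\psi_l^2]=E[\chi(v_{\mathcal B_l})I(f_l*\nu_l)]+o(1)\le E[\chi(v)\bar I(v)]+o(1).$$

There are $n-1+2k$ observations. Hence every subsequential limit $V$ of $v$ in distribution satisfies

$$(E\chi(V))^2\le E[\chi(V)V]\ E\big[\chi(V)(R^{-2}+\bar I(V)/\kappa)\big].$$

Concentrating $\chi$ near a point $v_0$ of the support of $V$ gives $1\le v_0(R^{-2}+\bar I(v_0)/\kappa)$. By (4), $v_0>t^2$. ∎

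**Proof of Theorem 1.** First suppose that the Fisher informations are finite, and take $R$ from Lemma 2. Let $P_i$ be the distribution of $(X,\mathbf y)$ when $\boldsymbol\theta\sim N(0,R^2I_p/p)$, the first $i$ errors follow $F_2$, and the others follow $F_1$.

The distributions $P_{i-1}$ and $P_i$ have the same marginal for everything except $y_i$. Given those variables, $y_i$ has distribution $F_1*\bar\nu$ or $F_2*\bar\nu$, where $\bar\nu$ is the common conditional distribution of $\mathbf x_i^T\boldsymbol\theta$. A maximal coupling passes from $P_{i-1}$ to $P_i$ by changing only $y_i$, and it does so with probability

$$E\,\mathrm{TV}(F_1*\bar\nu,F_2*\bar\nu)\le E\,\mathrm{TV}(F_1*\nu,F_2*\nu)\le\mathrm{TV}(F_1^t,F_2^t)+o(1).$$

The first inequality is convexity, with $\nu$ from Lemma 2. The second follows from (3), since convolution does not increase total variation. Lemma 2 allows any sequence of patterns, so the remainder is uniform in $i$. Composing the $n$ couplings proves (i) and (ii).

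For general densities, apply this to $F_1^r$ and $F_2^r$ with small $r>0$. These have finite information and satisfy $\tau(F_a^r)\ge\tau(F_a)$, and their blurred distance is no larger than that of $F_1,F_2$. Passing between $F_a$ and $F_a^r$ changes an expected fraction $\mathrm{TV}(F_a,F_a^r)$ of the responses, which tends to zero with $r$.

For (2) we use the two-point argument of He and Simpson (1993). Choose $d<2\varepsilon$. By Markov's inequality, with probability bounded away from zero the two samples differ in at most $2\lfloor\varepsilon n\rfloor$ places. They then have a common $\varepsilon$-replacement. An estimator with bias at most $b$ must therefore take some value within $b$ of both $T(F_1)$ and $T(F_2)$. ∎

We use the following known result. The equations are those of El Karoui et al. (2013). Convergence is proved by Thrampoulidis et al. (2018), and uniqueness of the solution for Lipschitz losses by Bellec and Koriyama (2023).

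**(M)** *Let $\rho$ be strictly convex, attain its minimum, and have bounded first and second derivatives. Put $\Psi(y)=y-\arg\min_z\{\rho(z)+(y-z)^2/2\}$. Let $Y\sim F_0^{r}$ with $r>0$, and suppose that $E\Psi'(Y)=\kappa'\in(0,1)$ and $E\Psi(Y)^2=\kappa'r^2$. Then the M-estimate from $m$ observations of (1) with errors $F_0$ satisfies $\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|\to r$ in probability as $p/m\to\kappa'$.*

The next lemma is a bounded-score version of the construction of Bean et al. (2013).

**Lemma 3.** *For every $t_0>\tau_0$ there are $\kappa'\in(\kappa,1)$ and a smooth $\rho$, with $\rho''>0$, that satisfy the hypotheses of (M) with $r=t_0$.*

*Proof.* Let $g$ be the location score of $F_0*N(0,v)$, and $I_v$ its information. Log-concavity and the formula $g'(y)=1/v-\operatorname{Var}(e\mid y)/v^2$ give $0\le g'<1/v$. We have $I_v=Eg'$ and $dI_v/dv=-E(g')^2$ (McKean, 1966). So the derivative of $vI_v$ is $E[g'(1-vg')]>0$. Taking $v=t_0^2$ and $I=I_v$, we obtain $t_0^2I>\kappa$.

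Choose $a\ne0$ so small that $g+a$ changes sign and $t_0^2I^2/(I+a^2)>\kappa$. Cut off $g'$ smoothly outside a large interval, mix it with a small multiple of $t_0^{-2}(1+y^2)^{-1}$, and integrate. This gives a bounded smooth $g_1$ that changes sign, satisfies $0<g_1'\le t_0^{-2}$, and has $Eg_1'$ and $Eg_1^2$ arbitrarily close to $I$ and $I+a^2$. Put

$$\kappa'=t_0^2(Eg_1')^2/Eg_1^2,\qquad\Psi=\kappa'g_1/Eg_1' .$$

Both equations of (M) hold, and $\kappa'>\kappa$. Moreover $\sup\Psi'\le Eg_1'/Eg_1^2<1$, so that $\kappa'<1$. Define $\rho$ by $\rho'(y-\Psi(y))=\Psi(y)$. ∎

For a bounded set $U$ of vectors, let $W(U)=E\sup_{\mathbf u\in U}\boldsymbol\zeta^T\mathbf u$, with $\boldsymbol\zeta$ standard normal. By the Sudakov–Fernique inequality, a $K$-Lipschitz map multiplies $W$ by at most $K$. This inequality and the other standard Gaussian bounds used below can be found in Vershynin (2018).

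**Lemma 4.** *Let $U,V$ be nonrandom subsets of a ball of fixed radius in $R^p$. Let $Q(e,z,z')$ be $M$-Lipschitz in $(z,z')$, with oscillation at most $2M$ in $e$. For $N$ independent pairs $(\mathbf x_i,e_i)$ as in (1),*

$$\sup_{\mathbf u\in U,\,\mathbf b\in V}\Big|\frac1N\sum_iQ(e_i,\mathbf x_i^T\mathbf u,\mathbf x_i^T\mathbf b)-EQ(e,\mathbf x^T\mathbf u,\mathbf x^T\mathbf b)\Big|\le\frac{CM(W(U)+W(V))}{\sqrt N}+O_P\Big(\frac M{\sqrt N}\Big).$$

*Proof.* Treat $Q$ and $-Q$ separately, without absolute values. Symmetrize with standard normal multipliers $\gamma_i$. Given the data, the Sudakov–Fernique inequality compares the symmetrized process with

$$CMN^{-1}\sum_i(\gamma_i\mathbf x_i^T\mathbf u+\gamma_i'\mathbf x_i^T\mathbf b).$$

Since $\sum\gamma_i\mathbf x_i$ is distributed as $\|\boldsymbol\gamma\|\boldsymbol\zeta$, the expected supremum is bounded by the first term on the right. The supremum is $CM/\sqrt N$-Lipschitz in the design and changes by at most $2M/N$ when one $e_i$ changes. Its variance is thus at most $CM^2/N$. ∎

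**Proof of Theorem 2.** Put $\ell=\ln(1/\varepsilon)$ and $\mathbf u=\hat{\boldsymbol\theta}-\boldsymbol\theta$. Let $X_a$ be the part of $X$ indexed by $I_a$. All statements below hold with probability tending to one, uniformly in $\boldsymbol\theta,F,g$ and simultaneously for all replacements.

*(a) The initial estimate.* We have $\|X_a\|\le3\sqrt n$. The smallest singular value of an $m\times p$ standard normal matrix is below $\sqrt m-\sqrt p-z$ with probability at most $e^{-z^2/2}$. By a union bound, there is $\gamma>0$ such that it exceeds $c\sqrt n$ for every matrix obtained by deleting at most $2\gamma n$ rows of $X_1$.

Couple the $e_i$ with errors $e_i^0\sim F_0$ so that they differ in at most $2\delta n$ places. For $\delta<\gamma/4$ and a large fixed $M_0$, at most $\gamma n$ errors of either sequence exceed $M_0$ in absolute value. If $\|\mathbf u\|\le t$, at most $\gamma n$ entries of $X_1\mathbf u$ exceed $3t/\sqrt\gamma$ in absolute value. The objective functions for both sequences therefore have Hessian at least $cnI_p$ on this ball.

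By (M), the minimizer $\mathbf u^0$ for the errors $e_i^0$ has norm at most $(t_0+t_1)/2$. Changing $(2\delta+\varepsilon)n$ responses changes the gradient by at most $Cn\sqrt{\delta+\varepsilon}$. For small $\delta$ and $\varepsilon$, the observed objective thus has positive radial derivative on the sphere of radius $(t_1-t_0)/2$ about $\mathbf u^0$. Hence $\|\mathbf u\|\le t_1$.

*(b) The attainable perturbations.* Let $\mathcal C$ be the set of vectors with at most $\varepsilon n$ nonzero entries, each bounded by $2\max(1,\|\rho'\|_\infty)$. Counting supports and signs gives $W(\mathcal C)\le Cn\varepsilon\sqrt\ell$.

Let $U$ be the set of values of $\mathbf u$ over all replacements. It depends only on the clean data in $I_1$. Each $\mathbf u\in U$ solves

$$\sum_{i\in I_1}\rho'(e_i-\mathbf x_i^T\mathbf u)\mathbf x_i+X_1^T\mathbf c=0$$

for some $\mathbf c\in\mathcal C$. By the Hessian bound, two such solutions satisfy $\|\mathbf u-\mathbf u'\|\le C\|\mathbf c-\mathbf c'\|/\sqrt n$.

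Let $V$ be the set of values of $\mathbf b$. It depends only on the clean data in $I_1\cup I_2$. Its elements have the form $N^{-1}X_2^T(h(\mathbf e-X_2\mathbf u)+\mathbf c)$ with $\mathbf u\in U$ and $\mathbf c\in\mathcal C$. This expression is bounded, and it is $C$-Lipschitz in $(\mathbf u,\mathbf c/\sqrt n)$. Consequently,

$$W(U)+W(V)\le C\sqrt n\,\varepsilon\sqrt\ell . \tag{7}$$

*(c) The variance estimate.* Gaussian integration by parts gives

$$E[h(e-\mathbf x^T\mathbf u)\mathbf x]=-D(\mathbf u)\mathbf u,\qquad D(\mathbf u)=Eh'(e-\mathbf x^T\mathbf u)\ge c. \tag{8}$$

Let $[z]_M$ denote $z$ clipped at $\pm M$, with $M=C\sqrt\ell$ so large that $E(|\mathbf x^T\mathbf b|-M)_+\le C\varepsilon$ for $\mathbf b\in U\cup V$. Apply Lemma 4 to the three functions

$$h(e-z)[z']_M,\qquad(|z'|-M)_+,\qquad h'(e-z).$$

We do so on $I_2$ with the sets $(U,U)$, and on $I_3$ with the sets $(U,V)$, each time conditionally on the earlier parts of the sample. The second function controls the clipping error. Replaced responses in these parts change a clipped average by at most $CM\varepsilon$. By (7) and (8),

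$$\mathbf b^T\mathbf u=-D(\mathbf u)\|\mathbf u\|^2+O(\varepsilon\ell),\qquad\hat A=-D(\mathbf u)\,\mathbf b^T\mathbf u+O(\varepsilon\ell),\qquad\hat D=D(\mathbf u)+O(\varepsilon\ell).$$

Thus $\hat v=\|\mathbf u\|^2+O(\varepsilon\ell)$.

*(d) Conclusion.* For $w\in[t^2-t_1^2,t^2]$, the function $(g*\phi_{\sqrt w})(z)$ is bounded by one and is $C$-Lipschitz in both $z$ and $w$. Apply Lemma 4 on $I_3$ to a grid of values of $w$ with mesh $\varepsilon$. We get

$$\int g\,d\hat G=\int g\,d\big(F*N(0,t^2-\hat v+\|\mathbf u\|^2)\big)+O(\varepsilon\ell)=\int g\,dF^t+O(\varepsilon\ell).$$

For the last assertion, apply this to the half-lines ending at the quantiles of $F^t$ of orders $\varepsilon,2\varepsilon,\dots$, and use monotonicity. ∎

The *spectrum* of a function is the support of its Fourier transform. Let $k_\omega$ be the function whose transform is a fixed smooth function of $|z|-\omega$, equal to one for $|z|\le\omega$ and to zero for $|z|\ge\omega+1$.

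**Lemma 5.** *Fix $t>0$, let $\omega\ge3$, and let $\|\cdot\|$ be the $L^1$ or the $L^\infty$ norm. Then $\|k_\omega\|_1\le C\omega$, and:*

*(a) if $g$ has no spectrum in $(-\omega,\omega)$, then $\|g*\phi_t\|\le e^{-t^2\omega^2/2+C\omega}\|g\|$;*

*(b) if the spectrum of $g$ lies in $[-\omega,\omega]$, then $g=g*\phi_t*q$ for a function $q$ with $\|q\|_1\le e^{t^2\omega^2/2+C\omega}$;*

*(c) for fixed $a_0\in L^1$ and bounded $g$ as in (a), $\int a_0g=o(1)\|g\|_\infty$ as $\omega\to\infty$.*

*Proof.* We use the inequality $\|q\|_1\le C(\|\hat q\|_2+\|\hat q'\|_2)$, which also gives the bound on $k_\omega$. In (a), $g*\phi_t=g*q$ with $\hat q=e^{-t^2z^2/2}(1-\hat k_{\omega-2})$. In (b), take $\hat q=e^{t^2z^2/2}\hat k_{\omega+1}$. For (c), approximate $a_0$ in $L^1$ by a Schwartz function with compact spectrum. ∎

**Proof of Theorem 3.** Suppose that $B(\varepsilon)\le C\varepsilon^\alpha$ with $\alpha>0$, and fix $0<r<\tau_0$. Let $q\in L^1$ satisfy $\int q=0$, and put $\lambda=\|q\|_1/2$. Consider the densities $(1-\lambda)f_0+q_\pm$, where $q_\pm$ are the positive and negative parts of $q$. If $\lambda$ is below a fixed constant, they belong to $\mathcal V_\delta$ and, by Lemma 1(b), have $\tau>r$. Then (2) gives

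$$\Big|\int gq\Big|\le C\|q*\phi_r\|_1^\alpha. \tag{9}$$

Choosing $q$ with $\int gq\ne0$ and scaling it to zero shows that $\alpha\le1$.

The functions $q_j=k_j-k_{j-1}$ have bounded $L^1$ norms, and their spectra lie in $j-1\le|z|\le j+1$. Apply (9) to a fixed small multiple of their translates. By Lemma 5(a),

$$\|g*q_j\|_\infty\le e^{-\alpha r^2j^2/2+Cj}.$$

Hence $g=g*k_3+\sum_{j\ge4}g*q_j$ almost everywhere. By Lemma 5(b), each term is $\phi_t$ convolved with a bounded function, and the bounds are summable when $t^2<\alpha r^2$. Letting $r\uparrow\tau_0$ gives $t_g^2\ge\alpha\tau_0^2$.

Conversely, let $g=g_0*\phi_r$ with $g_0$ bounded and $r>0$. Fix $t>\tau_0$ and take $\delta$ from Theorem 2. If $r\ge t$, that theorem gives $B(\varepsilon)=O(\varepsilon\ln(1/\varepsilon))$. If $r<t$, Lemma 5 gives

$$\|g-g*k_\omega\|_\infty\le e^{-r^2\omega^2/2+C\omega},\qquad g*k_\omega=g_1*\phi_t,\qquad\|g_1\|_\infty\le e^{(t^2-r^2)\omega^2/2+C\omega}.$$

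Estimate $T(F)$ by $\int g_1\,d\hat G$, with $\omega=\sqrt{2\ln(1/\varepsilon)}/t$. By Theorem 2 the bias is at most $\varepsilon^{r^2/t^2-o(1)}$. Let $r\uparrow t_g$ and $t\downarrow\tau_0$. ∎

**Proof of Theorem 4.** We use the Bohr–Favard inequality (Hörmander, 1954): if a bounded $g$ has no spectrum in $(-\omega,\omega)$, then

$$\|g\|_\infty\le K_s\,\omega^{-s}\|g^{(s)}\|_\infty .$$

For $\omega=1$, equality holds for the Euler spline $E_s$, the $2\pi$-periodic $s$-fold integral of $\operatorname{sign}\sin z$ with mean zero. We translate it so that $E_s(0)=K_s$.

*Upper bound.* Fix $r>t>\tau_0$ and put $\omega=\sqrt{2\ln(1/\varepsilon)}/r$. By Theorem 2, for small $\delta$ the true $F$ is admitted in Step 4 with probability tending to one, whatever the replacement. Let $\Delta=F_1-F_2$ be the difference of two admitted distributions. Then

$$\|\Delta*\phi_t\|_\infty\le C\varepsilon\ln(1/\varepsilon),\qquad\|\Delta^{(s)}\|_\infty\le2L .$$

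By Lemma 5(b), $\Delta_1=\Delta*k_\omega$ satisfies $\|\Delta_1\|_\infty\le\varepsilon^{1-t^2/r^2-o(1)}$. By Bernstein's inequality, $\|\Delta_1^{(s)}\|_\infty\le(\omega+1)^s\|\Delta_1\|_\infty\to0$. The function $\Delta-\Delta_1$ has no spectrum in $(-\omega,\omega)$. The Bohr–Favard inequality and Lemma 5(c) therefore give

$$\|\Delta\|_\infty\le(2K_sL+o(1))\,\omega^{-s},\qquad\int a_0\Delta=o(\omega^{-s}).$$

By (T), the midpoint in Step 4 has error at most $(J+\eta(\delta)+o(1))K_sL\omega^{-s}$. Let $\varepsilon\to0$, then $\delta\to0$, and then $r\downarrow\tau_0$.

*Lower bound.* Fix $0<r<t<\tau_0$ and $0<L'<L$, and again put $\omega=\sqrt{2\ln(1/\varepsilon)}/r$. Let $w$ be a real Schwartz function with spectrum in $[-1,1]$ and $|w|\le w(0)=1$. Define

$$\Delta(z)=L'\omega^{-s}\sum_{j=1}^m\operatorname{sign}(a_j)\,E_s(\omega(z-z_j))\,w(\sqrt\omega\,(z-z_j)).$$

This function has no spectrum in $|z|<\omega-\sqrt\omega$. Leibniz' rule gives $\|\Delta^{(s)}\|_\infty\le L'+o(1)$ and

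$$|\Delta'(z)|\le q(z):=C\omega^{1-s}\sum_{j=1}^m\big(1+\omega(z-z_j)^2\big)^{-1}.$$

We have $\lambda:=\int q=O(\omega^{1/2-s})$ and $\|q^{(s-1)}\|_\infty=O(\omega^{(1-s)/2})$.

Let $F_\pm$ have the densities $(1-\lambda)f_0+q\pm\Delta'$. For small $\varepsilon$ they belong to $\mathcal S_\lambda\subset\mathcal S_\delta$, and $\tau(F_\pm)>t$ by Lemma 1(b). By Lemma 5(a),

$$\mathrm{TV}(F_+^t,F_-^t)=\|\Delta'*\phi_t\|_1\le\varepsilon^{t^2/r^2-o(1)}<\varepsilon .$$

Since $z_j(F_-)-z_j=O(\lambda)=o(1/\omega)$, condition (T) and Lemma 5(c) give

$$T(F_+)-T(F_-)=(2K_sL'J+o(1))\,\omega^{-s}.$$

Apply (2), and then let $r\uparrow\tau_0$ and $L'\uparrow L$. ∎

**Proof of the bound in Remark 3.** Before Step 1, set at most $\varepsilon n$ rows of the observed design to zero so that its norm is at most $3\sqrt n$. With probability tending to one this is possible, for instance by choosing the replaced rows. The resulting sample differs from the clean one in at most $2\varepsilon n$ rows. A sum of their covariates with bounded coefficients has norm at most $Cn\sqrt\varepsilon$.

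By the Hessian bound in the proof of Theorem 2, $\hat{\boldsymbol\theta}$ differs from its clean value by $O(\sqrt\varepsilon)$. By the norm bound and the Lipschitz property of $h$ and $h'$, the same holds for $\mathbf b$, $\hat A$, $\hat D$ and $\hat v$, and hence for $\hat G$ in the supremum norm. So $\|\hat G-F^t\|_\infty\le C\sqrt\varepsilon$. Use this tolerance in Step 4 and take $\omega=\sqrt{\ln(1/\varepsilon)}/r$ in the upper bound above. ∎

**Proof of Theorem 5.** Carry out Steps 1 and 2 with any fixed $t>\tau_0$. The sample can be coupled with a clean sample so that, with probability tending to one, it is a $2\varepsilon$-replacement. Thus $\|\mathbf u\|\le t_1$ with probability tending to one. We condition on the data in $I_1$. All remainders below are uniform in $H$, for fixed small $\varepsilon$.

Let $(\mathbf x,r)$ be the covariate and the residual of a new observation from $H$. Then $r=e-\mathbf x^T\mathbf u$ outside an event of probability at most $\varepsilon$. Put $\mathbf m=E[h(r)\mathbf x]$ and $D=Eh'(r)$. By (8) and the Cauchy–Schwarz inequality, $\|\mathbf u+\mathbf m/D\|\le C\sqrt\varepsilon$. Let $F_H$ be the distribution of $r-\mathbf x^T\mathbf m/D$. It is within $\varepsilon$ of $F*N(0,\|\mathbf u+\mathbf m/D\|^2)$ in total variation. Since $f'$ is bounded,

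$$\|F_H-F\|_\infty\le C\varepsilon. \tag{10}$$

Let $\Gamma$ be the covariance matrix of $h(r)\mathbf x$. Because $\mathbf x$ is standard normal under $H$, we have $\|\Gamma\|\le1$ and $\operatorname{tr}\Gamma=pEh(r)^2+O(\sqrt p)$. Put

$$\sigma^2=pEh(r)^2/(ND^2),$$

which is bounded away from zero and infinity. For two independent new covariates $\mathbf x,\tilde{\mathbf x}$,

$$\mathbf x^T\Gamma\mathbf x/N=\sigma^2D^2+o_P(1),\qquad\mathbf x^T\Gamma\tilde{\mathbf x}/N=o_P(1).$$

Given the two new observations, the pair $(\mathbf x^T(\mathbf b-\mathbf m),\tilde{\mathbf x}^T(\mathbf b-\mathbf m))/D$ is a sum of $N$ centered i.i.d. vectors. Their third absolute moments add up to $O_P(p^{3/2}/N^2)$. By Lyapunov's theorem, the pair is asymptotically $N(0,\sigma^2I_2)$.

Consequently, for bounded Lipschitz $g$, the first two moments of $E[g(r-\mathbf x^T\mathbf b/D)\mid\mathbf b]$ equal $\int g\,dF_H^\sigma$ and its square, up to $o(1)$. This conditional mean is therefore $\int g\,dF_H^\sigma+o_P(1)$.

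Let $\tilde G$ be the empirical cdf of $r_i-\mathbf x_i^T\mathbf b/\hat D$, $i\in I_3$, and let $\hat\sigma$ be the sample version of $\sigma$. We have $\hat D=D+o_P(1)$ and $\hat\sigma=\sigma+o_P(1)$, and $F_H^\sigma$ has a bounded density. The law of large numbers on $I_3$, applied to Lipschitz approximations of indicators on a finite grid of quantiles, now gives

$$\|\tilde G-F_H^{\hat\sigma}\|_\infty=o_P(1).$$

Let $k$ be a probability density with spectrum in $[-1/\varepsilon,1/\varepsilon]$ and $\int|z|k(z)\,dz\le C\varepsilon$. By Lemma 5(b), $k=\phi_{\hat\sigma}*q$ with $\|q\|_1=O_P(1)$ as $n\to\infty$. Together with (10), this yields

$$\|\tilde G*q-F\|_\infty\le\|F_H*k-F\|_\infty+o_P(1)\le C\varepsilon+o_P(1).$$

Choose $\hat F\in\mathcal S_\delta$ within $2C\varepsilon$ of $\tilde G*q$. By (T), the functional $T$ is Lipschitz for the supremum norm, so $|T(\hat F)-T(F)|=O(\varepsilon)$ with probability tending to one. ∎
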